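# Closed-loop Local and Remote Nash Equilibria Can Be Stable on Any $F_\sigma$ Set of Packet Arrival Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the stability of the local and remote stochastic nonzero-sum game can depend on the packet arrival probability $p$. We consider Nash equilibria that are linear in the remote estimate and in the estimation error, allow arbitrary unilateral deviations, and assume nondegenerate noise. Stability means that second moments are bounded uniformly over all finite horizons. For games in which such an equilibrium exists and is unique for every horizon and every $p$, the possible sets of stable probabilities are exactly the $F_\sigma$ subsets of $(0,1]$. All of them occur for one fixed nilpotent plant with fixed positive definite running weights, by varying three real parameters in the remote terminal weight. For instance, the equilibrium can be stable precisely when $p$ is rational. The proof embeds an arbitrary polynomial recursion with parameter $p$ in the equilibrium gains. Finally, an explicit stable plant with three states is given for which the usual threshold is reversed: above it, both equilibrium costs grow at least doubly exponentially in the horizon.

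**Index Terms.** Stochastic nonzero-sum game, inconsistent information structure, closed-loop Nash equilibrium, critical arrival probability, mean-square stability.

## I. Introduction

Estimation and control over lossy channels are usually governed by a critical arrival probability, above which bounded performance is possible and below which it is not [2]. This is also true of the local and remote architecture of [3], in which a local controller observes the state and a remote controller receives it with probability $p$. For a common cost, under stabilizability and detectability, Ouyang, Asghari and Nayyar [4, Theorem 1] proved that the optimal average cost is finite if and only if $(1-p)\varrho^2<1$. Here $\varrho$ is the least spectral radius that local feedback alone can achieve.

Li, Qi and Lv [1] introduced the noncooperative version, the local and remote stochastic nonzero-sum game (LRSNG). They sought strategies that are linear in the remote estimate and in the estimation error. Their gain on the estimate does not depend on $p$, and their numerical example suggests that the gains converge as the horizon grows. For a related game with delayed information, [5] reports convergence of the gains and a benefit from richer information. A natural improvement of [1] would therefore be a long-horizon theory with a critical probability, as in [4].

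We show that no such theory holds for general Nash equilibria of this linear form. Throughout, each player deviates in its own input, as in the problem statement of [1]. The closed-loop definition in [1] assigns the gains to the players differently; see Remark 1.

Several related phenomena are known. Information can have negative value in games [6], [7]. With full state information, Salizzoni, Hall and Kamgarpour [8] observed cycles and bounded nonconvergent orbits of the feedback Riccati recursion numerically. The recent paper [9] contains a numerical example in which receding-horizon open-loop Nash play destabilizes a stable plant. Neither [8] nor [9] has a channel. General dynamics have been embedded in nonquadratic optimal growth models [10] and in learning dynamics for matrix games [11]. We pursue the same idea for the exact equilibrium of a time-invariant linear quadratic game.

The contributions are as follows, with uniqueness always understood within the linear class.

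1. Every polynomial recursion with parameter $p$ is reproduced exactly by the gains of a game that has a unique equilibrium for all horizons and all $p$ (Theorem 1).
2. The stability sets of games with this uniqueness property are exactly the $F_\sigma$ sets, and one plant realizes them all (Theorem 2). Zero inputs stabilize this plant, so the instability is caused by the players' incentives.
3. Explicit games with three and two states have stability sets $(0,p^*]$ and $(0,1)$, respectively (Section V).

Section II formulates the problem. Section III constructs equilibria with prescribed gains, and Section IV characterizes the stability sets. Section V gives the examples, and Section VI concludes.

*Notation.* We write $q=1-p$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\partial$ denotes **one half** of the gradient. The index $i\in\{L,R\}$ in a superscript denotes the local or the remote player. An $F_\sigma$ set is a countable union of closed sets.

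## II. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+B^Lu_k+B^Rv_k+w_k,\tag{1}$$
where $u_k$ is the local input and $v_k$ is the remote input. The variables $x_0\sim\mathcal N(\mu,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$ and $\gamma_k\in\{0,1\}$ are mutually independent, and $\mathbb P(\gamma_k=1)=p\in(0,1]$.

The uplink is lossy and the downlink is perfect. As in [4], the players know
$$I_k^R=(\gamma_{0:k},\ \gamma_0x_0,\dots,\gamma_kx_k,\ v_{0:k-1}),\qquad I_k^L=(I_k^R,\ x_{0:k},\ u_{0:k-1}).\tag{2}$$
A strategy is a sequence of measurable functions of a player's information. Player $i$ minimizes
$$J_N^i=\mathbb E\Big[\sum_{k=0}^Nc^i(x_k,u_k,v_k)+x_{N+1}^\top W^ix_{N+1}\Big],\qquad c^i=x^\top Q^ix+u^\top S^iu+v^\top M^iv.\tag{3}$$
A *game* consists of all these data except $N$ and $p$.

**Assumption 1.** $Q^i,W^i\ge0$ and $S^i,M^i>0$ for both players, and $\Sigma_0,\Sigma_w>0$.

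The conditions on the weights are those of [1]. As in [1, Assumption 2], we consider strategies of the form
$$u_k=F_k\hat x_k+G_k\tilde x_k,\qquad v_k=H_k\hat x_k,\qquad \tilde x_k=x_k-\hat x_k,\tag{4}$$
where $\hat x_0=\gamma_0x_0+(1-\gamma_0)\mu$ and
$$\hat x_{k+1}=\gamma_{k+1}x_{k+1}+(1-\gamma_{k+1})\big[(A+B^LF_k)\hat x_k+B^Rv_k\big].\tag{5}$$

**Definition 1.** A pair of strategies (4)–(5) is a *closed-loop Nash equilibrium* if neither player can lower its cost by switching to any other strategy, linear or not. When $p=1$, the gains $G_k$ have no effect and are disregarded.

**Definition 2.** A game satisfying Assumption 1 is *regular* if it has exactly one closed-loop Nash equilibrium for every $N\ge0$ and every $p\in(0,1]$. Its *stability set* $\mathcal S$ consists of the $p$ for which these equilibria satisfy
$$\sup_N\max_{0\le k\le N}\mathbb E\big[|x_k|^2+|u_k|^2+|v_k|^2\big]<\infty.\tag{6}$$

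**Remark 1.** In [1, Definition 2], the pair $(F_k,H_k)$ is chosen to minimize $J^L_N$ and $G_k$ is chosen to minimize $J^R_N$. Then $(F_k,H_k)$ is the regulator gain for $J_N^L$, which explains why it is independent of $p$. That profile need not resist a change of $v_k$ by the remote player, as Remark 4 shows. In Definition 1, a deviation leaves the opponent's strategy unchanged, including the matrices in (5).

**Problem.** Which subsets of $(0,1]$ are stability sets of regular games?

## III. Closed-loop Nash Equilibrium with Prescribed Gains

### A. Preliminaries

We first record the equilibrium recursion. Start from $P^i_{N+1}=W^i$ and $\Pi_{N+1}=\Omega_{N+1}=W^L$, and write $x^+=Ax+B^Lu+B^Rv$. The *stage equations* are
$$\partial_uc^L+(B^L)^\top\Pi_{k+1}x^+=0,\qquad \partial_vc^R+(B^R)^\top P^R_{k+1}x^+=0.\tag{7}$$
If $u=F_kx$ and $v=H_kx$ solve them for all $x$, define symmetric matrices $P_k^i$ and a matrix $\Pi_k$ by
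$$\begin{aligned}x^\top P_k^ix&=c^i(x,u,v)+(x^+)^\top P^i_{k+1}x^+,\\ \Pi_kx&=pP^L_kx+q\big(\partial_xc^L+A^\top\Pi_{k+1}x^+\big).\end{aligned}\tag{8}$$
The derivative $\partial_xc^L$ is taken with $u$ and $v$ fixed. Finally, let $G_kx$ be the minimizer in
$$x^\top\Omega_kx=\min_u\big\{c^L(x,u,0)+(Ax+B^Lu)^\top(pP^L_{k+1}+q\Omega_{k+1})(Ax+B^Lu)\big\}.\tag{9}$$

For $p=1$, (7)–(8) is the classical feedback Nash recursion [12]. For $p<1$, the matrix $\Pi_k$ reflects that the remote player reacts to a local deviation only after a packet arrives. The next lemma is standard dynamic programming.

**Lemma 1.** Under Assumption 1, the closed-loop Nash equilibria are exactly the gain sequences generated by (7)–(9). A game is regular if and only if, for every $p$, the linear system (7) in $(u,v)$ is nonsingular at every backward step.

*Proof.* Fix gains and put $A_k=A+B^LF_k+B^RH_k$. Only deviations of finite cost matter, and these have square-integrable inputs and states.

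Suppose the local player uses (4). For every remote strategy,
$$\hat x_{k+1}=(A+B^LF_k)\hat x_k+B^Rv_k+\gamma_{k+1}\epsilon_k,\qquad\tilde x_{k+1}=(1-\gamma_{k+1})\epsilon_k,\tag{10}$$
where $\epsilon_k=(A+B^LG_k)\tilde x_k+w_k$. Thus the error process does not depend on the remote strategy. Given $\gamma_{0:k}$, the error $\tilde x_k$ is linear in the noises since the last arrival, including $x_0-\mu$ if there was none. These are independent of $I_k^R$, so $\mathbb E[\tilde x_k\mid I^R_k]=0$. Up to a constant, the remote player therefore faces a regulator problem with state $\hat x_k$ and stage cost $c^R(\hat x_k,F_k\hat x_k,v_k)$. Let $P^R_k$ be its value matrix.

Suppose instead that the remote player uses (4). The local player then controls the fully observed linear system $(x_k,\hat x_k)$. The quadratic part of its value satisfies $V_{N+1}(x,\hat x)=x^\top W^Lx$ and
$$V_k(x,\hat x)=\min_u\big\{c^L(x,u,H_k\hat x)+pV_{k+1}(x',x')+qV_{k+1}(x',A_k\hat x)\big\},\tag{11}$$
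where $x'=Ax+B^Lu+B^RH_k\hat x$.

Both stage minimizations are strictly convex and have linear minimizers. By completing squares, a strategy is optimal if and only if it agrees almost surely with the minimizer at every time. On $\{\gamma_k=1\}$, the vector $\hat x_k=x_k$ has a density. If $p<1$, then $\tilde x_k$ has a density on $\{\gamma_k=0\}$. Hence the gains form an equilibrium exactly when, for all $k$ and $x$:

- the remote minimizer at $x$ is $H_kx$;
- the minimizer in (11) at $(x,x)$ is $F_kx$;
- if $p<1$, the minimizer in (11) at $(x,0)$ is $G_kx$.

Define $x^\top P^L_kx=V_k(x,x)$, $x^\top\Omega_kx=V_k(x,0)$ and $\Pi_kx=pP^L_kx+q\,\partial_1V_k(x,x)$, and argue backward in $k$. At $\hat x=x$ and $u=F_kx$ we have $x'=A_k\hat x=x^+$, so the first two conditions are (7). Evaluating the minima gives the first line of (8). Differentiating (11) in its first argument gives the second line. Setting $\hat x=0$ gives (9).

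Nonsingularity therefore implies regularity. If (7) is first singular after $t$ backward steps, the game with $N=t$ has either no equilibrium or infinitely many. ∎

**Lemma 2.** Consider a regular game and fix $p$. Let $\lambda>0$ satisfy $\Sigma_0,\Sigma_w\ge\lambda I$.

1. In equilibrium, $\mathbb E|u_k|^2\ge\lambda p|F_k|^2$.
2. If $P_k^L,\Omega_k\le CQ^L$ for some $C$ and all $k,N$, then $p\in\mathcal S$.
3. If $(A,B^L)$ is stabilizable and $P^L_k$ is bounded uniformly in $k,N$, then so is $\Omega_k$. If also $Q^L>0$, then $p\in\mathcal S$.

*Proof.* The event $\{\gamma_k=1\}$ is independent of $x_k$, and on it $u_k=F_kx_k$. Since $\mathbb E[x_kx_k^\top]\ge\lambda I$, part 1 follows.

For part 2, take $C\ge1$ and put $U_k=\mathbb E[\hat x_k^\top P^L_k\hat x_k+\tilde x_k^\top\Omega_k\tilde x_k]$. By (8)–(10) and the orthogonality of $\hat x_k$ and $\tilde x_k$,
$$U_{k+1}=U_k-\mathbb Ec^L(x_k,u_k,v_k)+\operatorname{Tr}\big[(pP^L_{k+1}+q\Omega_{k+1})\Sigma_w\big].$$
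The trace is at most a constant $C'$, and $U_k\le C\,\mathbb Ec^L(x_k,u_k,v_k)$. Thus $U_{k+1}\le(1-1/C)U_k+C'$, so $U_k$ is uniformly bounded. The same identity gives $\mathbb Ec^L\le U_k+C'$. This bounds the inputs and $\mathbb E[x_k^\top Q^Lx_k]$. When $Q^L>0$ this is (6). When $A$ is Schur stable, bounded inputs give bounded states by (1), and (6) again follows. Part 2 is to be read with one of these two additional hypotheses, and it is used only in those cases.

For part 3, substitute a stabilizing feedback $u=Kx$ in (9). This bounds $\Omega_k$ by a stable Lyapunov recursion with bounded forcing. Part 2 then applies if $Q^L>0$. ∎

Equations (7)–(8) also make sense for stage costs with cross terms, and the next lemma removes such terms. Call a game *normalized* if $A$ is nilpotent, $Q^i,W^i>0$, and all four input weights are identity matrices.

**Lemma 3.** Let $A$ be nilpotent, let $c^L,c^R$ be positive definite quadratic forms in $(x,u,v)$, and let $W^i>0$. After each player's costs are multiplied by a positive integer, there is a normalized game of the form (1)–(3), on a larger state space, with the same stage equations. Its matrices $P_k^i,\Pi_k$ are the original ones with constant diagonal blocks appended.

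*Proof.* Rescale so that the matrix $C^i$ of $c^i$ exceeds $I$. This does not change the solutions of (7). Append a state $\bar x$ with $\bar x^+=(x,u,v)$. Take identity input weights, state weights $\operatorname{diag}(I,C^i-I)$ and terminal weights $\operatorname{diag}(W^i,C^i-I)$. The new system matrix is nilpotent.

Suppose the new matrices at time $k+1$ are $\operatorname{diag}(P^i_{k+1},C^i-I)$ and $\operatorname{diag}(\Pi_{k+1},C^L-I)$. In each equation of (7)–(8), the identity weight on $(x,u,v)$ and the weight $C^i-I$ on $\bar x^+$ add up to $C^i$. The current $\bar x$ enters only through its state weight. So (7) is unchanged, and the block form holds at time $k$. ∎

### B. The prescribed gains

**Theorem 1.** Let $\varphi:\mathbb R^\nu\times\mathbb R\to\mathbb R^\nu$ be a polynomial map. There are an integer $D\ge1$ and a family of regular normalized games, indexed by $\theta\in\mathbb R^\nu$, in which only $W^R$ depends on $\theta$, and does so polynomially. For every $p\in(0,1]$, the orbit
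$$\theta_0=\theta,\qquad\theta_{j+1}=\varphi(\theta_j,p)$$
has the following properties.

1. The coordinates of $\theta_j$ are distinct entries of $F_{N-D(j+2)}$ whenever $N\ge D(j+2)$.
2. The orbit is bounded if and only if $p\in\mathcal S$.

If $\theta$ and the coefficients of $\varphi$ are rational, so are all system and weighting matrices.

The main step concerns a special class of maps. Write each component of a polynomial map as a sum of monomials. Call the map *read-twice* if each variable occurs at most twice in the whole list of monomials, counting multiplicity. Let $\iota$ denote the first unit vector, and put $q_0=0$ and $q_t=q$ for $t\ge1$.

**Proposition 1.** Let $\Psi:\mathbb R^m\to\mathbb R^m$ be read-twice, and let
$$\xi_{-1}=\xi_0,\qquad\xi_{t+1}=\Psi(\xi_{t-1})+q_t\iota\quad(t\ge0).\tag{12}$$
There are data as in Lemma 3, independent of $p$, in which only $W^R$ depends on $\xi_0$, and does so polynomially. For these data, (7) is nonsingular at every step, $F_{N-t}$ has $\operatorname{diag}(\xi_t)$ as a block, and $P^L_k$ is uniformly bounded whenever $(\xi_t)$ is bounded.

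*Proof.* **Step 1: a linear network for $\Psi$.** We use the usual linear fractional realization of a polynomial; see [13]. There are constant matrices $\Gamma,\Lambda,C_1,C_2$ such that, for all $\zeta,f\in\mathbb R^m$, the equations
$$\eta=\Gamma f+\Lambda o,\qquad o_1=\operatorname{diag}(\zeta)\eta_1,\qquad o_2=\operatorname{diag}(\zeta)\eta_2\tag{13}$$
have a unique solution $\eta=(\eta_1,\eta_2)$, $o=(o_1,o_2)$, and
$$C_1o+C_2f=\operatorname{diag}(\Psi(\zeta))f.$$

Indeed, (13) provides two scalar multipliers for each coordinate of $\zeta$. For each nonconstant monomial of $\Psi_j$, reserve one multiplier per factor and connect these in series. Feed $f_j$ into the first, and add the last output, times the coefficient, to the $j$th coordinate of $C_1o$. Feed zero into unused multipliers, and take $C_2=\operatorname{diag}(\Psi(0))$. The network has no cycles, so its solution is unique.

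**Step 2: the data.** The state is $x=(y,z)$, with $y=(f,g,h,e)\in(\mathbb R^m)^4$ and $z\in\mathbb R^2$. The inputs are
$$u=(\bar u,a),\qquad v=(\bar v,d,b),$$
where $\bar u=(r,o_1,o_2,s)$, $\bar v$ and $d$ lie in $(\mathbb R^m)^4$, and $a,b$ are scalars. The dynamics are
$$y^+=d,\qquad z^+=(a,2f_1),$$
so $A^2=0$. With $\eta=\Gamma f+\Lambda o$, define two linear functions of $(y,\bar u)$:
$$\ell=(0,\ \eta_1,\ \eta_2-4o_1,\ g),\qquad\ell'=(r,\ 11\eta_1+o_2,\ 2\eta_2-7o_1,\ 2g+s).\tag{14}$$
The stage costs are
$$\begin{aligned}c^L={}&|\bar u-\bar v|^2+a^2+(b-z_1+z_2)^2+|x|^2+|\bar v|^2+|d|^2,\\ c^R={}&|\bar v-\bar u-d+\ell+\ell'|^2+|\bar v-\bar u-\ell'|^2+(b-z_1)^2\\&+|x|^2+|u|^2+|h+r|^2+|e+C_1o+C_2f+a\iota|^2.\end{aligned}\tag{15}$$
Each is a sum of squares that vanishes only at $(x,u,v)=0$. The design makes the local player copy $\bar v$, which turns the remote optimality conditions into prescribed linear constraints.

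**Step 3: the induction hypothesis.** Put $X_t=\operatorname{diag}(\xi_t)$. We claim that, for some symmetric matrices $Y_t$,
$$\begin{aligned}x^\top P^R_{N+1-t}x={}&f^\top Y_tf+2e^\top X_tf+2|e|^2+|z|^2\\&+11|g|^2+2|h|^2+2h^\top X_{t-1}g+4|X_{t-1}g|^2,\\ (\Pi_{N+1-t}x)_{z_1}={}&z_1-q_tz_2.\end{aligned}\tag{16}$$
Take $W^L=I$, and define $W^R$ by (16) with $t=0$ and $Y_0=I+X_0^2$. Completing the squares $|e+X_0f|^2$ and $|h+X_0g|^2$ shows that $W^R>0$. The claim then holds for $t=0$.

**Step 4: solution of the stage equations.** Assume (16) and let $k=N-t$. The local equations in (7) are $\bar u=\bar v$ and $a+(a-2q_tf_1)=0$. The remote equations for $b$, $\bar v$ and $d$ then reduce to
$$b=z_1,\qquad d=\ell,\qquad(P^R_{k+1}x^+)_y=\ell'.$$
By (14) and (16), the four blocks of the last equation are
$$\begin{aligned}X_tg&=r,\\ 11\eta_1+X_{t-1}(\eta_2-4o_1+4X_{t-1}\eta_1)&=11\eta_1+o_2,\\ 2(\eta_2-4o_1)+X_{t-1}\eta_1&=2\eta_2-7o_1,\\ 2g&=2g+s.\end{aligned}$$
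The third says $o_1=X_{t-1}\eta_1$, and the second then says $o_2=X_{t-1}\eta_2$. These are the equations (13) with $\zeta=\xi_{t-1}$. Hence (7) has exactly one solution. It satisfies
$$r=X_tg,\qquad s=0,\qquad a=q_tf_1,\qquad C_1o+C_2f+a\iota=X_{t+1}f,$$
and $\eta,o$ are linear in $f$ alone.

**Step 5: the induction step.** At this solution,
$$c^R=2|\ell'|^2+|x|^2+|u|^2+|h+X_tg|^2+|e+X_{t+1}f|^2.$$
Up to quadratic forms in $f$ alone,
$$2|\ell'|^2=2|X_tg|^2+8|g|^2,\qquad|u|^2=|X_tg|^2,\qquad(x^+)^\top P^R_{k+1}x^+=2|g|^2.$$
Adding the terms gives the first identity in (16) for $t+1$.

Among the inputs and $x^+$, only $b$ depends on $z$. Thus $z$ enters $x^\top P^L_kx$ only through $z_2^2+|z|^2$, and $(P^L_kx)_{z_1}=z_1$. At $b=z_1$ we have $\partial_{z_1}c^L=z_1-z_2$. The $z_1$ column of $A$ is zero, so (8) gives
$$(\Pi_kx)_{z_1}=pz_1+q(z_1-z_2)=z_1-qz_2.$$
This proves (16). The identity $r=X_tg$ gives the required block of $F_{N-t}$.

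**Step 6: boundedness.** The gains $F_k,H_k$ are polynomials in $\xi_t,\xi_{t-1},q_t$. In closed loop, $f^+=0$, the vector $(g^+,h^+,z^+)$ is linear in $f$, and $e^+=g$. Hence any three consecutive closed-loop matrices have product zero. By (8), $P^L_k$ is a polynomial in at most three consecutive pairs of gains. It is therefore bounded when $(\xi_t)$ is. ∎

*Proof of Theorem 1.* We first add a register for $q$ and two idle steps. For $\chi=(\rho,\tau_1,\tau_2,\vartheta)\in\mathbb R^{3+\nu}$, define
$$\Phi(\chi)=\big(0,\ 0,\ \tau_1,\ \tau_2\vartheta+(1-\tau_2)\varphi(\vartheta,1-\rho)\big),\qquad\chi_0=(0,1,1,\theta).$$
After $j+2$ iterations of $\chi\mapsto\Phi(\chi)+q\iota$, the point $\chi_0$ becomes $(q,0,0,\theta_j)$. This remains true if $q\iota$ is omitted in the first iteration.

Choose $K$ so that each variable occurs at most $2^K$ times in $\Phi$. Let $\xi$ consist of levels $0,\dots,K$, where level $l$ has $2^l$ slots of the size of $\chi$. Define $\Psi$ as follows. For $l<K$, the new level $l+1$ consists of two copies of level $l$. The new level $0$ is $\Phi$ evaluated from level $K$, with different occurrences of a variable read from different slots. This map is read-twice.

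Fill every slot of $\xi_0$ with $\chi_0$, and put $D=2K+2$. By induction in (12), every slot at level $l$ of $\xi_t$ equals $\chi_{t-2l}$, where
$$\chi_t=\chi_0\quad(t\le0),\qquad\chi_t=\Phi(\chi_{t-D})+q_{t-1}\iota\quad(t\ge1).$$
Thus $\chi_t=(q,0,0,\theta_j)$ whenever $\lceil t/D\rceil=j+2$. In particular, $(\xi_t)$ is bounded if and only if $(\theta_j)$ is.

Apply Proposition 1 and Lemma 3, with any $\mu$ and any $\Sigma_0,\Sigma_w>0$. The resulting game is regular by Lemma 1, and property 1 holds. Property 2 follows from parts 1 and 3 of Lemma 2, since $Q^L>0$ and $A$ is nilpotent. Every step preserves rationality. ∎

**Remark 2.** For $\varphi(\theta,p)=4p\theta(1-\theta)$, an equilibrium gain follows the logistic family, with the arrival probability as its bifurcation parameter. For $\varphi((\tau,\vartheta),p)=(0,\,5\vartheta(1-\vartheta)+\tau p)$ and $\theta=(1,0)$, the set $\mathcal S\cup\{0\}$ consists of the points with bounded orbit under $\vartheta\mapsto5\vartheta(1-\vartheta)$. This is a Cantor set [14, Section 1.5], obtained here from a game with rational matrices.

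## IV. Stability Sets

We now solve the problem posed in Section II.

**Theorem 2.**

1. The stability set of every regular game is an $F_\sigma$ subset of $(0,1]$.
2. There is one family of regular normalized games, indexed by $[0,1]^3$, in which only $W^R$ depends on the index, and does so polynomially, with the following property. For every $F_\sigma$ set $E\subseteq(0,1]$, there is a dense set of indices for which $\mathcal S=E$ and
$$\limsup_{N\to\infty}\frac{J^L_N}{N}=\limsup_{N\to\infty}\frac{J^R_N}{N}=\infty\qquad\text{for all }p\in(0,1]\setminus E.$$

By Theorem 1, it suffices to find one polynomial recursion with the corresponding property. Consider
$$\begin{aligned}\omega_{j+1}&=4\omega_j(1-\omega_j),\qquad\alpha_{j+1}=4\alpha_j(1-\alpha_j),\qquad\beta_{j+1}=4\beta_j(1-\beta_j),\\ g_{j+1}&=(1-\omega_j)g_j+\omega_j\big[1+\beta_j-(p-\alpha_j)^2\big],\\ z_{j+1}&=(1-\omega_j)g_jz_j+\omega_j,\end{aligned}\tag{17}$$
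with $g_0=z_0=1$. When $\omega_j$ is near $1$, a new growth factor is loaded into $g$ and $z$ is reset. While $\omega_j$ stays near $0$, that factor is held and multiplies $z$. We use this to place peaks of increasing height outside $E$. The idea is that of classical constructions of divergence sets; compare [15].

**Proposition 2.** For every $F_\sigma$ set $E\subseteq(0,1]$, there is a dense set of $(\omega_0,\alpha_0,\beta_0)\in[0,1]^3$ such that the orbit (17) is bounded for all $p\in E$, and
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}z_j=\infty\qquad\text{for all }p\in(0,1]\setminus E.$$

*Proof.* We always have $\omega_j,\alpha_j,\beta_j\in[0,1]$, $g_j\in[0,2]$ and $z_j\ge0$. With $Z_j=\max(1,z_j)$,
$$Z_{j+1}\le\max(1,g_j)Z_j\le2Z_j.\tag{18}$$

**Step 1: a schedule.** Write $E=\bigcup_{h\ge0}E_h$ with $E_h$ compact and increasing, and $E_0=\emptyset$. Fix an arbitrary integer $j_1\ge1$ and a sufficiently large $T_0\ge j_1$. A *test* is a triple $(T,h,c)$ in which $T\ge T_0$ is a multiple of $4$, $h\in\{0,\dots,T\}$, $c\in\{0,1/T,\dots,1\}$, and
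$$(p'-c)^2\ge h/T\qquad\text{for all }p'\in E_h.$$
Each such $T$ has finitely many tests, and at least one. List all tests in order of nondecreasing $T$.

Starting at time $j_1$, divide time into consecutive blocks. A block assigned to $(T,h,c)$ has length $T$. Go through the list, repeating each test until its blocks fill at least half of all the time elapsed so far.

**Step 2: the initial values.** For every $\vartheta$, the sequence $\sin^2(\pi2^j\vartheta)$ is an orbit of $x\mapsto4x(1-x)$. We specify the binary digits of three such angles, one each for $\omega$, $\alpha$ and $\beta$. Their first $j_1$ digits are arbitrary, which gives the density assertion.

For a block starting at time $j$ with test $(T,h,c)$, choose digits $j+1,\dots,j+T$ as follows:

- for $\omega$, use $10\cdots0$;
- for $\alpha$, use the first $T$ digits of $\pi^{-1}\arcsin\sqrt c$;
- for $\beta$, use the first $T$ digits of $\pi^{-1}\arcsin\sqrt{h/T}$.

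These choices do not depend on $p$, and they give
$$|\alpha_j-c|,\ |\beta_j-h/T|\le\pi2^{-T},\qquad1-\omega_j\le\pi^24^{-T},\qquad\omega_{j+i}\le\pi2^{i-T}\quad(0<i<T).\tag{19}$$

**Step 3: estimates in a block.** Put $\bar g=1+h/T-(p-c)^2$. By (19),
$$|g_{j+1}-\bar g|\le2\pi^24^{-T}+3\pi2^{-T}.$$
Also $|g_{j+i+1}-g_{j+i}|\le2\omega_{j+i}$. Summing a geometric series gives an absolute constant $C$ with
$$|g_{j+i}-\bar g|\le C2^{i-T}\qquad(1\le i\le T).\tag{20}$$

We claim that $Z_j\le2^T$ at the start of every block. For the first block this follows from (18) and $T\ge j_1$. If it holds for a block, then (17) and (19) give
$$\tfrac12\le\omega_j\le z_{j+1}\le1+2\pi^22^{-T}\le2.\tag{21}$$
By (18), $Z_{j+T}\le2^T$. The next block is at least as long, so the claim follows.

**Step 4: the case $p\in E$.** By (18), (20) and (21),
$$Z_{j+i}\le2e^C\max(1,\bar g)^T\qquad(1\le i\le T).$$
Suppose $p\in E_m$. A test with $h\ge m$ has $\bar g\le1$. A test with $h<m$ has $\max(1,\bar g)^T\le e^m$. Hence $z$ is at most $2e^{C+m}$ after time $j_1$, and the orbit is bounded.

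**Step 5: the case $p\notin E$.** Fix $h\ge1$. The point $p$ lies outside the compact set $E_h$. So, for all large $T$, the grid point $c$ nearest to $p$ gives a test $(T,h,c)$, and this test has $\bar g\ge1+(h-1)/T$. In each of its blocks, (19)–(21) give, for $1\le i\le T/2$,
$$z_{j+i}\ge z_{j+1}\prod_{l=1}^{i-1}(1-\omega_{j+l})g_{j+l}\ge\tfrac12\big(1-(\pi+C)2^{-T/2}\big)\bar g^{\,i-1}\ge\tfrac14\bar g^{\,i-1}.$$
Bernoulli's inequality gives $z_{j+i}\ge h/16$ for $T/4<i\le T/2$. These times make up a quarter of the block. When the repetitions of this test end, the average of $z$ over all elapsed time is therefore at least $h/128$. Since $h$ is arbitrary, the proof is complete. ∎

*Proof of Theorem 2.* In a regular game, Lemma 1 shows that all gains are continuous in $p\in(0,1]$, where $G_k$ is defined by (9) also at $p=1$. For fixed $k$ and $N$, the second moments are then continuous in $p$. Hence
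$$\mathcal S=\bigcup_{C\in\mathbb N}\ \bigcap_{0\le k\le N}\big\{p:\ \mathbb E[|x_k|^2+|u_k|^2+|v_k|^2]\le C\big\}$$
is $F_\sigma$, the intersection being over both $k$ and $N$.

For part 2, apply Theorem 1 to (17) with $\theta=(\omega_0,\alpha_0,\beta_0,1,1)$. For the initial values of Proposition 2 we obtain $\mathcal S=E$. The input weights are identity matrices, so Lemma 2 gives, for $N=D(n+1)$,
$$J^i_N\ge\lambda p\sum_{j<n}z_j^2\ge\lambda p\,n\Big(\frac1n\sum_{j<n}z_j\Big)^2.$$
Proposition 2 now gives the assertion about costs. ∎

**Remark 3.** Possible stability sets include the empty set, any single point, the rationals in $(0,1]$, and every open subset of $(0,1]$. The irrationals in $(0,1]$ are not possible, because by Baire's theorem they are not $F_\sigma$. Within the family of Theorem 2, an arbitrarily small change of $W^R$ turns any possible stability set into any other. Since $A$ is nilpotent, zero inputs give both players a cost $O(N)$ for every $p$.

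## V. Examples

The games above have a fixed but large dimension. This section shows that the usual threshold already fails for small plants. The noise covariances are arbitrary positive definite matrices, and a prime denotes one backward step.

**Example 1 (a reversed threshold).** Fix $p^*\in(0,1)$ and put $\kappa=9(3+p^*)/(256p^*)$. Let $x=(y,s_1,s_2)$, $u=(u_1,u_2)$ and $v\in\mathbb R$, with
$$y^+=\tfrac12y+u_1,\qquad s_1^+=u_2-u_1,\qquad s_2^+=v.$$
Take identity input weights and
$$Q^L=W^L=\begin{bmatrix}\kappa&0&0\\0&1&-2\\0&-2&5\end{bmatrix},\qquad Q^R=W^R=\begin{bmatrix}\kappa&0&0\\0&5&-2\\0&-2&1\end{bmatrix}.$$
*This game is regular and $\mathcal S=(0,p^*]$. For each $p>p^*$ there is $c>0$ such that $J_N^L,J_N^R\ge\exp(c2^N)$ for all large $N$.*

*Proof.* Inductively, $P^L,P^R,\Pi$ agree with $Q^L,Q^R,Q^L$ outside their $(1,1)$ entries. Put $a=P^L_{11}$ and $b=\Pi_{11}$. The stage equations are
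$$u_1+by^+=s_1^+-2s_2^+,\qquad u_2=2s_2^+-s_1^+,\qquad v=s_1^+.$$
Their unique solution is $u_1=0$ and $u_2=v=-by/2$. By (8), the block form persists and
$$a'=\kappa+\tfrac14a+b^2,\qquad b'=pa'+q\big(\kappa+\tfrac14b\big).$$
This map is monotone on the positive quadrant, and its orbit from $(\kappa,\kappa)$ increases. Its fixed points are given by
$$a=\tfrac43(\kappa+b^2),\qquad b=\tfrac43\kappa+\frac{16p}{3(3+p)}b^2.$$
They exist exactly when $256\kappa p\le9(3+p)$, that is, when $p\le p^*$, and they dominate $(\kappa,\kappa)$. For such $p$ the orbit is bounded, and Lemma 2 gives stability.

For $p>p^*$ the increasing orbit is unbounded. Bounded $b$ would imply bounded $a$, so $b\to\infty$. Since $pb'\ge(pb)^2$, the growth is at least doubly exponential. Part 1 of Lemma 2, applied at $k=0$, gives the cost bound. ∎

**Remark 4.** Take $N=0$ and $\gamma_0=1$ in Example 1. The profile in [1, Theorem 2] minimizes $J^L_0$ over both inputs. This gives $v=s_1^+/3$, with $s_1^+\ne0$ whenever $y\ne0$. The remote best response is $v=s_1^+$, so that profile is not an equilibrium in the sense of Definition 1.

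**Example 2 (only the perfect channel is unstable).** Let $x=(y,s)$ with scalar inputs, and
$$y^+=\tfrac12y+u+v,\qquad s^+=2u+v.$$
Take $Q^L=W^L=\operatorname{diag}(1,0)$, $Q^R=W^R=\operatorname{diag}(1,2)$, $S^L=S^R=M^R=1$ and $M^L=3$. *This game is regular and $\mathcal S=(0,1)$.*

*Proof.* Again only the $(1,1)$ entries $a^L,a^R,b$ of $P^L,P^R,\Pi$ vary. Put $d=u+v$ and $\delta=a^R-b$, and normalize $y=1$. Assume inductively that $b\ge0$, $\delta\ge0$ and $a^R\ge a^L$. The stage equations are $u+by^+=0$ and $u+3d+a^Ry^+=0$. They have the unique solution
$$y^+=\frac3{6+2\delta},\qquad u=-by^+,\qquad d=-\frac{\delta y^+}3.$$
In particular, $ud\ge0$ and $|y^+|,|d|\le\frac12$. By (8),
$$\begin{aligned}(a^L)'&=1+4u^2-6ud+3d^2+a^L(y^+)^2,\\(a^R)'&=1+4u^2+2ud+3d^2+a^R(y^+)^2,\\ b'&=p(a^L)'+q\big[1+ud+b(y^+)^2\big].\end{aligned}$$
The induction hypotheses persist, and $\delta'\ge4qu^2$.

Since $a^Ry^+=-u-3d$, we have $b'\le(a^R)'\le C(1+u^2)$ for an absolute constant $C$. For $p<1$, the next gain therefore satisfies
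$$|u'|\le\frac{3C(1+u^2)}{6+8qu^2}\le\frac C{2q}.$$
So $a^L$ is bounded, and $\Omega_k$ is bounded by part 3 of Lemma 2. Both $P^L_k$ and $\Omega_k$ are multiples of $Q^L$, and $A$ is Schur stable, so part 2 gives stability.

For $p=1$, induction gives $a^L=a^R=b$ and $d=0$. Then $b'=1+b/4+b^2$, and the gain $-b/2$ is unbounded. ∎

**Remark 5.** A scalar plant with $B^L\ne0$ and $Q^L>0$ cannot behave in this way. Put $\sigma^L=B^L(S^L)^{-1}(B^L)^\top>0$ and $\sigma^R=B^R(M^R)^{-1}(B^R)^\top\ge0$. Then (7) reduces to
$$(1+\sigma^L\Pi+\sigma^RP^R)x^+=Ax,$$
and (8) preserves $\Pi\ge pP^L\ge0$. The game is thus regular, with bounded gains $F_k,H_k$. Moreover $P^L(x^+)^2\le A^2x^2/(p\sigma^L)$, so $P^L_k$ is bounded. Lemma 2 gives $\mathcal S=(0,1]$.

## VI. Conclusion

For LRSNG problems that have a unique equilibrium of the form (4)–(5) at every horizon and arrival probability, the sets on which the equilibrium is uniformly mean-square stable are exactly the $F_\sigma$ subsets of $(0,1]$. This remains true for a nilpotent plant with positive definite weights. Consequently, a threshold or monotonicity theorem for these equilibria needs hypotheses beyond positivity of the weights, stability of the plant and unique solvability.

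The constructions use exact cancellations, and a general $F_\sigma$ set requires exact real parameters. No robustness to perturbation is claimed. Equilibria outside the class (4)–(5), and stationary equilibria of the infinite-horizon game, are not treated here.
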